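# The Price of Learning from Optimal Solutions: Sharp Lower Bounds for Contextual and Inverse Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the objective of a linear program (LP) can be learned from covariates and optimal solutions when the underlying costs are noisy. The maximum optimality margin (MOM) method of Sun, Liu and Li (2023) minimizes a convex loss and then solves the LP with the predicted objective. We determine how good any method of this form can be. On every bounded feasible region $P$, the best achievable ratio between the regret of the learned decisions and the regret of the observed decisions is exactly $\kappa(P)$, which is one plus the largest Minkowski asymmetry of a face of $P$. For LPs with $0/1$ vertices, the same constant limits the high-probability guarantee of every learner that outputs a vertex, and an explicit barrier loss approaches it. For MOM itself we prove a dichotomy that settles a conjecture of its authors. Its ratio is finite if and only if $P$ is a product of simplices. On every other nondegenerate LP, arbitrarily small mean-zero noise can force a constant loss, however the regularization is tuned.

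## 1 Introduction

In contextual inverse linear programming, a learner sees past covariates and the decisions that were optimal for them, but it never sees a cost vector. Sun, Liu and Li (2023) fit a linear cost model to such data through a hinge loss on the reduced costs. They recover the optimal solution under a margin condition. Without that condition they bound the suboptimality loss, which evaluates decisions under the *predicted* cost. They leave open the performance under the *true* cost, and conjecture that a guarantee requires more structure on the dual LP. We identify the structure that MOM requires. We also find the exact limit of what can be gained by replacing its hinge loss with any other convex loss.

We begin with the formulation. Consider
$$\min\ c^\top x\quad\text{s.t. }x\in P:=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}.$$
The cost $c$ is random and comes with covariates $z\in\mathbb R^d$. We write $x^*$ for an optimal vertex. The constraints are fixed except where we say otherwise. For $u\in\mathbb R^n$, let
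$$\operatorname{gap}_u(x):=u^\top x-\min_{y\in P}u^\top y,\qquad \operatorname{osc}(u):=\max_{x\in P}\operatorname{gap}_u(x).$$

**Learning from optimal solutions**

The learner receives $T$ i.i.d. copies of $(z,A,b,x^*)$ and returns $\Theta\in\mathbb R^{n\times d}$. On a new sample it plays a minimizer $\hat x$ of $(\Theta z)^\top x$ over $P$. Following Sun et al., the estimate loss and the suboptimality loss are
$$l_{\rm est}(\Theta)=\mathbb E[c^\top(\hat x-x^*)],\qquad l_{\rm sub}(\Theta)=\mathbb E[\operatorname{gap}_{\Theta z}(x^*)].$$
A distribution is *well specified* if $\mathbb E[c\mid z,A,b]=\Theta^*z$ for some $\Theta^*$. The regret of $\Theta$ is then
$$\operatorname{Reg}(\Theta):=\mathbb E[\operatorname{gap}_{\Theta^*z}(\hat x)]=l_{\rm est}(\Theta)-l_{\rm est}(\Theta^*).$$
The observed decisions have regret $l_{\rm sub}(\Theta^*)$ under the same mean costs, and this quantity vanishes with the noise. Our question is by what factor $\operatorname{Reg}(\Theta)$ must exceed it.

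Three lines of work are related to this question.

**Convex solution-only losses**

Besides MOM, these include the projection loss of Mishra et al. (2024) and Fenchel–Young losses (Blondel et al., 2020; Berthet et al., 2020). Li et al. (2025) bound the regret of a Fenchel–Young method when mean-zero noise is added to the *decisions*. Fatemi et al. (2026) obtain tight generalization bounds for noiseless data. Kitaoka (2026) allows suboptimal observations, provided some objective yields solutions that dominate them coordinatewise. We assume no more about the noise than a zero conditional mean, and our finite-sample bound dispenses even with that.

**Online and randomized methods**

Online algorithms compete with the observed decisions even when these are suboptimal (Bärmann et al., 2017; Sakaue et al., 2025). A uniformly random iterate therefore has factor $1$ *in expectation*, much like the mixed policies of Abbeel and Ng (2004). Through Markov's inequality, this gives only the factor $1/\delta$ for a single fitted model at confidence $1-\delta$. We replace $1/\delta$ by a constant that depends on $P$ alone.

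**Limits of convex surrogates**

Our notion of a factor is an approximate form of calibration (Bartlett et al., 2006). Ben-David et al. (2012) bound the performance of all convex margin losses in binary classification. Struminsky et al. (2018) quantify the error of inconsistent surrogates in structured prediction. To our knowledge, the optimal factor for solution-only losses has not been determined before, and no earlier result characterizes the LPs on which MOM tolerates noise.

## 2 Face Asymmetry and Main Result

We keep one assumption throughout. Nondegeneracy is needed only in Section 3.3.

**Assumption 1 (Boundedness).** The region $P$ has dimension $k\ge1$ and diameter at most $D$. Moreover, $\|z\|_2\le1$ and $\mathbb E\|c\|_2<\infty$.

The *Minkowski asymmetry* $s(F)$ of a polytope $F$ is the least $s\ge0$ for which some $y\in F$ satisfies
$$\max_{x\in F}u^\top x-u^\top y\ \le\ s\Big(u^\top y-\min_{x\in F}u^\top x\Big)\quad\text{for all }u.\tag{1}$$
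We fix such a point $y_F$ and call it the center of $F$. It lies in the relative interior of $F$. If $\dim F\ge1$, then $1\le s(F)\le\dim F$. The lower end is attained exactly by centrally symmetric polytopes, and the upper end exactly by simplices (Grünbaum, 1963). Define
$$\kappa(P):=1+\max\{s(F):F\text{ is a nonempty face of }P\},$$
where $P$ counts as one of its faces. Thus $2\le\kappa(P)\le k+1\le n$.

### 2.1 The optimal factor

A *convex loss* assigns to each vertex $v$ a convex function $L(\cdot,v):\mathbb R^n\to[0,\infty)$. It may depend on $(A,b)$ in any way. Its risk is $R(\Theta)=\mathbb E[L(\Theta z,x^*)]$. We say that $L$ *has factor $\kappa$* if, for every $d$ and every well-specified distribution,
$$R(\Theta_i)\to\inf R\quad\Longrightarrow\quad\limsup_{i\to\infty}\operatorname{Reg}(\Theta_i)\le\kappa\, l_{\rm sub}(\Theta^*).$$

**Proposition 1 (Lower bound).** *For every $P$ and every convex loss, there are a finitely supported, well-specified distribution with $z\equiv1$ and a sequence with $R(\Theta_i)\to\inf R$ such that*
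$$\operatorname{Reg}(\Theta_i)\ge\kappa(P)\,l_{\rm sub}(\Theta^*)\quad\text{and}\quad\operatorname{Reg}(\Theta_i)>0 .$$
*All the $\Theta_i$ have the same unique optimal solution. In particular, no convex loss has a factor below $\kappa(P)$.*

The bound needs no covariates and no convention for breaking ties. To match it, we give each face a margin that grows with its dimension. For $0=h_0<h_1<\dots<h_k$, define the *face loss*
$$L(\hat c,v):=\max_{F}\big\{h_{\dim F}+\hat c^\top(v-y_F)\big\},\tag{2}$$
where $F$ ranges over the nonempty faces. Taking $F=\{v\}$ shows that $L\ge0$.

**Proposition 2 (Matching upper bound).** *For suitable $h_1,\dots,h_k$, the face loss satisfies the following with $\kappa=\kappa(P)$. For every $\hat c$, every $\hat x$ optimal for $\hat c$, every vertex $v$, and every $u$ with $\operatorname{osc}(u)\le1$,*
$$\operatorname{gap}_u(\hat x)\le\kappa\,\big[\operatorname{gap}_u(v)+L(\hat c,v)-L(\hat c+u,v)\big].\tag{3}$$
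*Any loss satisfying (3) has factor $\kappa$. More precisely,*
$$\operatorname{Reg}(\Theta)\le\kappa\,\big[l_{\rm sub}(\Theta^*)+D\|\Theta^*\|_F\,(R(\Theta)-\inf R)\big].\tag{4}$$

Together, the two propositions show that the optimal factor is exactly $\kappa(P)$, whatever the number of covariates.

### 2.2 Interpreting the bound

Sun et al. introduce a margin to keep the predicted cost from collapsing to zero. The proof of Proposition 1 shows that some collapse is unavoidable. Fix a face $F$ and a convex loss with a finite factor. A fixed-point argument produces a distribution of observed solutions on $F$ whose near-optimal predictions make *every* vertex of $F$ optimal.

The designer of the loss can only choose where this happens. If the mean observed solution at the collapse is $y$, the damage is the ratio in (1). The center is the best location, and the face loss places each collapse at a center.

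The factor is $2$ exactly when all faces are centrally symmetric, that is, when $P$ is a zonotope. It is $k+1$ exactly when $P$ is a simplex.

## 3 Theoretical Analysis of Learning Algorithms

We now turn to explicit losses and finite samples, and then to MOM. Let $\alpha_P$ and $\beta_P$ be the smallest and largest positive coordinates of the vertices of $P$. We call the LP a *$0/1$ LP* if $\alpha_P=\beta_P=1$.

### 3.1 Barrier losses

The face loss enumerates the faces of $P$. A separable barrier avoids this. For $q\ge1$ and $0<\tau\le\alpha_P/(n+1)^2$, define
$$\Omega(x):=-\sum_{j=1}^n\int_0^{x_j}\max(t,\tau)^{-q}\,dt,\qquad L_q(\hat c,v):=\max_{x\in P}\big\{\hat c^\top(v-x)+\Omega(v)-\Omega(x)\big\}.$$
This is a Fenchel–Young loss, and evaluating it is a separable convex program over $P$. For $q=1$, the regularizer is a truncated logarithmic barrier. Mandi and Guns (2020) used that barrier to differentiate through LPs when costs are observed.

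**Proposition 3.** *(a) On every $P$, the loss $L_1$ satisfies (3) with $\kappa=n+1$.*

*(b) On every $0/1$ LP, the loss $L_q$ satisfies (3) with $\kappa=(n+1)^{1/q}\kappa(P)$.*

The standard simplex has $\kappa(P)=n$, so part (a) is within one of the best bound in terms of $n$. In part (b), taking $q$ of order $\eta^{-1}\log n$ gives the optimal factor up to $1+\eta$. The loss needs no knowledge of the faces or of $\kappa(P)$.

### 3.2 Finite samples

The next result allows random constraints, with the loss depending on the constraints of each sample.

**Proposition 4.** *Suppose that, almost surely, the convex loss $L$ satisfies (3), is $D$-Lipschitz in $\hat c$, and has $L(0,x^*)\le H$, where $H\ge1$. Let*
$$\hat\Theta=\arg\min_\Theta\ \frac\lambda2\|\Theta\|_F^2+\frac1T\sum_{t=1}^TL(\Theta z_t,x_t^*),\qquad\lambda=\frac{D^2}{2HT},$$
*and let $\rho_T=\big(6+\sqrt{2nd\log(5HT)+2\log(1/\delta)}\big)/\sqrt T$. For a well-specified distribution, with probability at least $1-\delta$,*
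$$\operatorname{Reg}(\hat\Theta)\le\kappa\,\big[l_{\rm sub}(\Theta^*)+D\|\Theta^*\|_F\,\rho_T\big].$$
*For an arbitrary distribution and any fixed $\Theta^*$, with probability at least $1-\delta$,*
$$l_{\rm est}(\hat\Theta)\le\kappa D\,\big[\mathbb E\|c-\Theta^*z\|_2+\|\Theta^*\|_F\,\rho_T\big].$$

Both of our losses are maxima of affine functions with slopes in $P-P$, so they are $D$-Lipschitz. One can take $H=1+h_k$ for the face loss and $H=1+nD\tau^{-q}$ for $L_q$. Hence the estimate loss can be controlled with no margin and no structure on the dual LP.

On $0/1$ LPs, giving up convexity does not improve the leading constant.

**Proposition 5.** *For every $0/1$ LP there is a finite family of well-specified distributions with $z\equiv1$ and the following property. For every $T$ and every randomized learner that outputs a vertex, on some member of the family the learner's regret is at least $\kappa(P)\,l_{\rm sub}(\Theta^*)>0$ with probability at least $1/\kappa(P)$.*

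So $\kappa(P)$ is the optimal factor among all such learners at every confidence level above $1-1/\kappa(P)$. The probability $1/\kappa(P)$ cannot be raised, as Markov's inequality applied to a random online iterate shows.

### 3.3 Maximum optimality margin

Call the LP *nondegenerate* if $A$ has full row rank $m$ and each vertex has exactly $m$ positive coordinates. Then $P$ is simple and $k=n-m$. At a vertex $v$, each index $j$ with $v_j=0$ determines an edge direction $g_j^v\in\ker A$, scaled so that its $j$th coordinate is $1$. The reduced cost is $r_j^v(\hat c)=\hat c^\top g_j^v$, and the MOM loss is
$$L_{\rm MOM}(\hat c,v)=\sum_{j:\,v_j=0}\big(1-r_j^v(\hat c)\big)_+ .$$
The MOM estimator minimizes the empirical loss plus $\frac\lambda2\|\Theta\|_F^2$ over $\|\Theta\|_F\le\bar\Theta$.

**Proposition 6.** *Let the LP be nondegenerate.*

*(a) If $P$ is affinely isomorphic to a product of simplices, then $L_{\rm MOM}$ has factor $1+(\kappa(P)-1)\beta_P/\alpha_P$.*

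*(b) Otherwise, $L_{\rm MOM}$ has no finite factor. Moreover, there is $\gamma>0$, depending only on $(A,b)$, with the following property. For every $\varepsilon>0$ there is a well-specified distribution with $d=4$, $\|\Theta^*\|_F\le1$, and $\|c-\Theta^*z\|_2\le\varepsilon$ almost surely, on which the MOM estimator satisfies*
$$l_{\rm est}(\hat\Theta)\ge\operatorname{Reg}(\hat\Theta)\ge\gamma$$
*with probability at least $1-\gamma^{-1}e^{-\gamma T}$, simultaneously for all $\lambda>0$ and $\bar\Theta\in(0,\infty]$.*

This confirms the conjecture of Sun et al. and makes it exact. After an affine change of variables, a product of simplices has constraints $\sum_{j\in S}x_j=1$ on disjoint blocks $S$. The structure MOM needs is therefore a dual LP that splits into one-variable problems. On a nondegenerate $0/1$ LP, MOM either has the optimal factor or has no finite factor.

Sun et al. also assume that all $m\times m$ submatrices of $A$ are invertible. Then any $k$ coordinate functions are linearly independent on $\ker A$. A simplex factor of dimension $k'<k$ would give $k'+1$ dependent ones. Under their assumption, part (b) thus applies to every feasible region except the simplex.

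## 4 Examples

**Shortest path.** Consider the $N\times N$ grid, $N\ge3$, with $n=2N(N-1)$ edges directed north and east. This is the benchmark of Sun et al. Number the rows and columns from $0$. For $0\le i<\lfloor N/2\rfloor$ and $1\le j\le N-2$, take the path that goes north to row $2i$, east to column $j$, north one step, east to the last column, and north to the sink.

The union of these paths contains no other source-to-sink path, and each of them has an edge of its own. They therefore span a face that is a simplex, and
$$\kappa(P)\ge\lfloor N/2\rfloor(N-2)=(1/4-o(1))\,n .$$
Propositions 1 and 5 both give a factor of order $n$ on this problem.

**Perturbed optimizers.** Other convex losses can be exponentially far from optimal. Join a source to a sink by one direct edge, indexed $0$, and by a chain of $N$ pairs of parallel edges. Three paths cover the edges used by any face, so $\kappa(P)\le3$ by Lemma 1(d) below.

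The Gaussian perturbed loss of Berthet et al. (2020) is, up to a term not involving $\hat c$,
$$L(\hat c,v)=\hat c^\top v-\mathbb E\min_{x\in P}(\hat c+\xi)^\top x,\qquad\xi\sim N(0,I).$$
Let $z\equiv1$, and let $x^*$ have the law of the shortest path under $\xi$. Substituting that path into the minimum shows that $\Theta=0$ minimizes the risk. By Lemma 2, this law arises from costs with mean $e_0$. The minimizing sequence $\Theta_i=-e_0/i$ selects the direct edge and has regret $1$.

On the other hand, $\sum_{i=1}^N\min(\xi_i,\xi_i')-\xi_0$ has mean $-N/\sqrt\pi$ and is $\sqrt{N+1}$-Lipschitz, where $\xi_i,\xi_i'$ belong to the $i$th pair. Gaussian concentration gives
$$l_{\rm sub}(\Theta^*)=\mathbb P(x_0^*=1)\le e^{-N^2/(2\pi(N+1))}.$$
Every factor of this loss is thus at least $e^{\Omega(N)}$, while the optimal factor is at most $3$.

## 5 Discussions

Why does MOM fail? It inspects only the edges at the observed vertex $v_0$. Suppose a neighbor $v_1$ is nearly tied with $v_0$ under the true cost. Tiny noise can then teach the model a strong preference for $v_1$, which in itself costs almost nothing. But this preference can also make a second, expensive edge out of $v_1$ look improving. The loss at $v_0$ does not examine that edge. Products of simplices are the only nondegenerate LPs on which this cannot occur. The example violates the margin condition of Sun et al., so it is consistent with their separable-case results.

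Our lower bounds are worst-case over noise distributions, and a known parametric noise law may allow more. They also concern the decision obtained from one fitted model. When fractional decisions are acceptable, averaging the decisions of an online learner avoids them.

**Concluding remarks.** The best regret guarantee of a convex solution-only loss is set by the most asymmetric face of the feasible region. Two questions remain for LPs that are not $0/1$. The first is whether a tractable loss approaches $\kappa(P)$. The second is how far below $\kappa(P)$ a nonconvex learner can go with high probability.

## Appendix A: Proofs

We use standard facts on faces and tangent cones from Ziegler (1995). For $x\in P$, let $F_x$ be the smallest face containing $x$. For a face $F$, let $S_F$ be the set of coordinates that are not identically zero on $F$, and put $\nu_F=\sum_{j\notin S_F}e_j$. Then $\nu_F^\top x$ is zero on $F$ and positive on $P\setminus F$. For a vertex $v$, we write $\nu_v$ for $\nu_{\{v\}}$.

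We also use the following observation. If $x,y\in P$ and $x\le\kappa y$ coordinatewise with $\kappa>1$, then $y'=(\kappa y-x)/(\kappa-1)$ lies in $P$. Hence
$$y=\tfrac1\kappa x+\big(1-\tfrac1\kappa\big)y',\qquad\operatorname{gap}_u(x)\le\kappa\operatorname{gap}_u(y)\ \text{ for all }u.\tag{5}$$

### A.1 Two lemmas

**Lemma 1.**

*(a) Every $x$ in a face $F$ satisfies $x\le(1+s(F))\,y_F$.*

*(b) For every $y\in P$, some vertex $w$ satisfies $w\le\kappa(P)\,y$.*

*(c) There is a continuous map $p$ from $P$ to distributions on its vertices such that $p(x)$ has mean $x$ and its support is exactly the vertex set of $F_x$.*

*(d) In a $0/1$ LP, every face of positive dimension satisfies $\max_{y\in F}\min_{j\in S_F}y_j=1/(1+s(F))$, and $y_F$ attains the maximum.*

*Proof.* For (a), take $u=e_j$ in (1) and use $\min_{x\in F}x_j\ge0$.

The simplices $\operatorname{conv}(y_{F_0},\dots,y_{F_r})$, taken over chains of faces $F_0\subset\dots\subset F_r$, triangulate $P$. This is the barycentric subdivision with the centers as subdivision points. Every $y\in P$ lies in the simplex of a maximal chain, and such a chain starts at a vertex $w$. By (a), $w\le\kappa(P)y_{F_i}$ for each $i$. Averaging proves (b).

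For (c), let $p(y_F)$ be any distribution with mean $y_F$ and full support on the vertices of $F$. Extend $p$ affinely on each simplex. A point in the relative interior of a chain's simplex lies in the relative interior of the chain's largest face, which gives the claimed support.

For (d), part (a) gives $(y_F)_j\ge1/(1+s(F))$ on $S_F$. Conversely, suppose that $y\in F$ has $y_j\ge1/t$ on $S_F$, with $t>1$. Then $(ty-x)/(t-1)\in F$ for every $x\in F$. This yields (1) with $s=t-1$, so $t\ge1+s(F)$. ∎

**Lemma 2.** *Let $p$ be a distribution with full support on the vertices of a face $F$, and let $u\in\mathbb R^n$. There are vectors $c_v$ with $\sum_vp_vc_v=u$ such that, for all large $M$, each vertex $v$ of $F$ is the unique minimizer of $c_v+M\nu_F$ over $P$.*

*Proof.* Let $u'=u-\sum_vp_v\nu_v$, and let the vertex $w$ minimize $u'$ over $F$. Put $c_w=\nu_w+u'/p_w$ and $c_v=\nu_v$ for $v\ne w$. The mean is $u$, and each $v$ uniquely minimizes $c_v$ over $F$. For large $M$, the term $M\nu_F$ excludes all vertices outside $F$. ∎

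Thus the solution law $p$ is generated by a cost distribution with mean $u+M\nu_F$.

### A.2 Proof of Proposition 1

Choose a face $F$ with $1+s(F)=\kappa(P)$. For $x\in F$, let $R_x(\theta)=\sum_vp_v(x)L(\theta,v)$, with $p$ from Lemma 1(c). For $\lambda>0$, let $\theta_\lambda(x)$ be the unique minimizer of $R_x(\theta)+\lambda\|\theta\|_2^2$. These minimizers are bounded uniformly in $x$, and the objective is jointly continuous. Hence $\theta_\lambda$ is continuous.

*A fixed point.* By Brouwer's theorem, the map $x\mapsto\operatorname{Proj}_F(x+\theta_\lambda(x))$ has a fixed point $x_\lambda$. The optimality condition for the projection says that $x_\lambda$ *maximizes* the linear function $\theta_\lambda(x_\lambda)$ over $F$.

Take $\lambda_i\to0$, and write $x_i=x_{\lambda_i}$ and $\theta_i=\theta_{\lambda_i}(x_i)$. Pass to a subsequence along which $x_i\to x$ and the two faces
$$O=\arg\min_{y\in P}\theta_i^\top y,\qquad G=\arg\max_{y\in F}\theta_i^\top y$$
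do not depend on $i$. Since $x_i\in G$ for all $i$, we have $F_x\subseteq G$.

*A minimizing sequence.* Let $a_i=\max_{v:\,p_v(x)>0}p_v(x)/p_v(x_i)$, which tends to $1$. Since $L\ge0$, for every fixed $\theta$ and all large $i$,
$$R_x(\theta_i)\le a_iR_{x_i}(\theta_i)\le a_i\big(R_{x_i}(\theta)+\lambda_i\|\theta\|_2^2\big)\longrightarrow R_x(\theta).$$
Hence $R_x(\theta_i)\to\inf R_x$.

*The costs.* We use Lemma 2 to generate the solution law $p(x)$. The risk is then $R_x$, and $l_{\rm sub}(\Theta^*)=\operatorname{gap}_{\Theta^*}(x)$. There are two cases.

Suppose first that $O$ has a vertex $w\notin F_x$. Take $\Theta^*=M\nu_{F_x}$. Then $l_{\rm sub}(\Theta^*)=0$ and $\operatorname{gap}_{\Theta^*}(w)>0$.

Otherwise $O\subseteq F_x\subseteq G$. The minimum of $\theta_i$ over $P$ then equals its maximum over $F$. Hence $F\subseteq O$, and so $O=F_x=F$. In particular, $x$ is in the relative interior of $F$. The ratio
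$$\frac{\max_{y\in F}u^\top y-u^\top x}{u^\top x-\min_{y\in F}u^\top y}$$
is continuous on the unit sphere of $\operatorname{span}(F-F)$. By the definition of $s(F)$, it is at least $s(F)$ at some $u$. Let $w$ be a vertex maximizing $u$ over $F$. Take $\Theta^*=u+M\nu_F$, with $M$ also large enough that $\Theta^*$ is minimized on $F$. Then
$$\operatorname{gap}_{\Theta^*}(w)\ge(1+s(F))\operatorname{gap}_{\Theta^*}(x)=\kappa(P)\,l_{\rm sub}(\Theta^*)>0 .$$

In both cases $w\in O$. Put $\Theta_i=\theta_i+\eta_i\nu_w$, with $\eta_i>0$ so small that the risk changes by at most $1/i$. This is again a minimizing sequence, and $w$ is the unique optimal solution for each $\Theta_i$. ∎

### A.3 Proof of Proposition 2

Write $\kappa=\kappa(P)$. Let $F\neq P$ be a face. Modulo $\operatorname{span}(F-F)$, the cone generated by $P-y_F$ is pointed. Its extreme rays are generated by the vectors $y_G-y_F$, where $G\supset F$ is a face of dimension $\dim F+1$. Hence every vertex $x\notin F$ has a representation
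$$x-y_F=\sum_Ga_G\,(y_G-y_F)+a\,(f-f'),$$
with $a_G,a\ge0$, $\sum_Ga_G>0$, and $f,f'\in F$. Fix one representation for each of the finitely many pairs $(F,x)$. Choose $B$ such that $a\le B$ and $\sum_Ga_G\ge1/B$ in all of them, and set
$$h_{i+1}=h_i+B(1+B\kappa h_i)+1 .$$

Suppose a face $F$ of dimension $i$ attains the maximum in (2) at a cost $c'$. We claim that $F$ contains every vertex $x$ with $\operatorname{gap}_{c'}(x)\le1$.

Comparing $F$ with its cheapest vertex gives $c'^\top y_F-\min_{y\in F}c'^\top y\le h_i$. By (1), $c'$ varies by at most $\kappa h_i$ on $F$. Comparing $F$ with each $G$ gives $c'^\top(y_G-y_F)\ge h_{i+1}-h_i$. For a vertex $x\notin F$, the representation now yields
$$\operatorname{gap}_{c'}(x)\ge c'^\top(x-y_F)\ge(h_{i+1}-h_i)/B-B\kappa h_i>1,$$
which proves the claim.

By linearity, it suffices to prove (3) when $\hat x$ is a vertex. Let $F$ attain the maximum at $c'=\hat c+u$. Since $\operatorname{gap}_{c'}(\hat x)\le\operatorname{osc}(u)\le1$, the claim gives $\hat x\in F$. Lemma 1(a) and (5) then give
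$$\operatorname{gap}_u(\hat x)\le\kappa\operatorname{gap}_u(y_F).$$
Using the same $F$ in the maximum that defines $L(\hat c,v)$, we obtain
$$L(\hat c,v)-L(\hat c+u,v)\ge u^\top(y_F-v)=\operatorname{gap}_u(y_F)-\operatorname{gap}_u(v).\tag{6}$$
These two inequalities prove (3).

For (4), we may assume $\Theta^*\ne0$. Put $U=\Theta^*/(D\|\Theta^*\|_F)$, so that $\operatorname{osc}(Uz)\le1$. Apply (3) with $\hat c=\Theta z$, $u=Uz$ and $v=x^*$, and take expectations:
$$\operatorname{Reg}(\Theta)\le\kappa\big[l_{\rm sub}(\Theta^*)+D\|\Theta^*\|_F\,\big(R(\Theta)-R(\Theta+U)\big)\big].\tag{7}$$
This implies (4). ∎

A related comparison, between an approximate minimizer of the binary hinge loss and an arbitrary target vector, appears in arXiv:2612.31815 (Lemma 2.8).

### A.4 Proof of Proposition 3

Let $\hat x$ be an optimal vertex for $\hat c$, and put $c'=\hat c+u$. Let $y$ attain the maximum in $L_q(c',v)$. Inequality (6) holds with $y$ in place of $y_F$. By (5), it therefore suffices to prove $\hat x\le\kappa y$.

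Put $\sigma_j=\max(y_j,\tau)^{-q}$. By first-order optimality, $y$ minimizes $(c'-\sigma)^\top x$ over $P$. Any minimizer $w$ of this linear function satisfies
$$\sigma^\top\hat x\le\sigma^\top w+c'^\top(\hat x-w)\le\sigma^\top w+1.\tag{8}$$

(a) Take $w=y$. For $q=1$ we have $\sigma^\top y\le n$, so $\hat x_j\le(n+1)\max(y_j,\tau)$ for every $j$. If $\hat x_j>0$, then $\hat x_j\ge\alpha_P>(n+1)\tau$. Hence $\hat x\le(n+1)y$. This step is a truncated form of a classical central-path inequality; see Vavasis and Ye (1996).

(b) By Lemma 1(b), some vertex $w$ satisfies $w\le\kappa(P)y$. By (5), $w$ has positive weight in a convex decomposition of $y$, so it also minimizes the linear function. If $w_j=1$, then $y_j\ge1/\kappa(P)$. Thus $\sigma^\top w\le n\kappa(P)^q$, and (8) gives
$$\sigma^\top\hat x\le(n+1)\kappa(P)^q=\kappa^q .$$
Consequently $\hat x_j=1$ implies $\max(y_j,\tau)\ge1/\kappa$. Since $\kappa\le n(n+1)$, we have $\tau<1/\kappa$. Hence $y_j\ge1/\kappa$ for these $j$, and $\hat x\le\kappa y$. ∎

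### A.5 Proof of Proposition 4

Assume $\Theta^*\neq0$ and define $U$ as in (7). Put
$$\Delta_\Theta=L(\Theta z,x^*)-L((\Theta+U)z,x^*).$$
This variable lies in $[-1,1]$ and is $2D$-Lipschitz in $\Theta$.

Comparing the objective at $\hat\Theta$ and at $0$ gives $\|\hat\Theta\|_F\le\sqrt{2H/\lambda}=2H\sqrt T/D$. Comparing it at $\hat\Theta$ and at $\hat\Theta+U$ bounds the empirical mean of $\Delta_{\hat\Theta}$ by
$$\lambda\Big(\frac{\|\hat\Theta\|_F}{D}+\frac1{2D^2}\Big)\le\frac2{\sqrt T}.$$

The ball of radius $2H\sqrt T/D$ has a $1/(D\sqrt T)$-net of size at most $(5HT)^{nd}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, the expectation of $\Delta_\Theta$ exceeds its empirical mean by at most $\rho_T-6/\sqrt T$ at every net point. Passing from the net to $\hat\Theta$ costs $4/\sqrt T$. Thus $R(\hat\Theta)-R(\hat\Theta+U)\le\rho_T$, and (7) proves the first bound. For $\Theta^*=0$ that bound is trivial.

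This argument bounds $\mathbb E[\operatorname{gap}_{\Theta^*z}(\hat x)]$ for any fixed $\Theta^*$, whether or not the distribution is well specified. Let $\varepsilon=\mathbb E\|c-\Theta^*z\|_2$. Since $x^*$ is optimal for $c$, we have $l_{\rm sub}(\Theta^*)\le D\varepsilon$. Also,
$$l_{\rm est}(\hat\Theta)\le\mathbb E[\operatorname{gap}_{\Theta^*z}(\hat x)]-l_{\rm sub}(\Theta^*)+D\varepsilon .$$
Combining these with the first bound proves the second. ∎

### A.6 Proof of Proposition 6(a)

The faces of a product of simplices are products of simplices. Adding (1) over the factors shows that the asymmetry of a product is at most the largest asymmetry of a factor. Each factor is also isomorphic to a face. Hence $\kappa:=\kappa(P)$ is one plus the largest dimension of a factor.

Fix a vertex $v$ and drop it from the superscripts. Its neighbors are $v+a_jg_j$, with $a_j\in[\alpha_P,\beta_P]$. The indices $j$ split into blocks of size at most $\kappa-1$, one for each factor. The vertices of $P$ are exactly the points $v+\sum_{j\in J}a_jg_j$, where $J$ has at most one index from each block.

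Let $J$ describe a vertex $\hat x$ that is optimal for $\hat c$. Then $r_j(\hat c)\le0$ for all $j\in J$. If $|r_j(u)|\le1$ for all $j$, it follows that
$$\Delta:=L_{\rm MOM}(\hat c,v)-L_{\rm MOM}(\hat c+u,v)\ge\sum_{j\in J}(r_j(u))_+-\sum_j(-r_j(u))_+ .$$
Moreover, $\operatorname{gap}_u(v)$ is the sum over blocks of $\max_ja_j(-r_j(u))_+$. Therefore $\sum_j(-r_j(u))_+\le(\kappa-1)\operatorname{gap}_u(v)/\alpha_P$, and
$$\operatorname{gap}_u(\hat x)=\operatorname{gap}_u(v)+\sum_{j\in J}a_jr_j(u)\le\Big(1+(\kappa-1)\frac{\beta_P}{\alpha_P}\Big)\operatorname{gap}_u(v)+\beta_P\Delta .$$
Take $u=t\,\Theta^*z$ for a small fixed $t>0$, and take expectations as in (7). ∎

### A.7 Proof of Proposition 6(b)

We first locate an edge whose two adjoining edges diverge. Related characterizations of products of simplices are given by Yu and Masuda (2021).

**Lemma 3.** *Suppose the LP is nondegenerate and $P$ is not affinely a product of simplices. Then there are an index $o$, adjacent vertices $v_0,v_1$ of the facet $F=\{x\in P:x_o=0\}$, and $a>0$ such that*
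$$g_o^{v_1}=g_o^{v_0}+a(v_1-v_0).\tag{9}$$

*Proof.* Suppose some two-dimensional face has an edge $v_0v_1$ whose two interior angles sum to more than $\pi$. Let $g_o^{v_0}$ be the direction of the other edge of this face at $v_0$. Then $x_o=0$ on $v_0v_1$, and the other edge at $v_1$ has direction $g_o^{v_1}$. Both directions have $o$th coordinate $1$, so they differ by a multiple of $v_1-v_0$. The angle condition makes this multiple positive, which is (9).

Now suppose there is no such edge. Summing angles shows that every two-dimensional face is a triangle or a parallelogram. We show that $P$ is then a product of simplices.

Choose affine coordinates in which one vertex is $0$ and its neighbors are $e_1,\dots,e_k$. Let $C_i$ consist of $i$ and all $j$ for which $0,e_i,e_j$ span a triangular face. The neighbors of $e_i$ other than $0$ are $e_j$ for $j\in C_i\setminus\{i\}$ and $e_i+e_j$ for $j\notin C_i$. So the unique facet that contains $e_i$ but not $0$ has the equation $\sum_{j\in C_i}x_j=1$. If $j\in C_i$, then $e_j$ lies on this facet, and hence $C_j=C_i$. Thus
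$$P\subseteq\Pi:=\Big\{x\ge0:\ \sum_{j\in C_i}x_j\le1\text{ for all }i\Big\},$$
and $\Pi$ is a product of simplices. Each facet hyperplane of $\Pi$ is a facet hyperplane of $P$. Since $P$ is simple, the two polytopes have the same tangent cone at any vertex of $\Pi$ that lies in $P$.

Call a vertex of $\Pi$ *good* if it and all its neighbors in $\Pi$ lie in $P$. The origin is good. Let $v$ be good, and let $G$ be a two-dimensional face of $\Pi$ through $v$. If $G$ is a triangle, then $G\subseteq P$. If $G$ is a parallelogram, then $G\cap P$ is a face of $P$ that shares three vertices, and the angles at them, with $G$. It cannot be a triangle, so it equals $G$.

Every path of two edges from $v$ lies in such a face $G$. Hence every neighbor of $v$ is good. By connectivity all vertices of $\Pi$ are good, and $P=\Pi$. ∎

We now prove the proposition. Take $o,F,v_0,v_1$ from Lemma 3. Below, $C$ denotes positive constants that depend only on $(A,b)$ and may change from line to line. We choose $N$ large and then $\rho$ small, both depending only on $(A,b)$.

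*The observations.* In the first two coordinates of $\mathbb R^4$, let
$$z_0=(-\tfrac12,\tfrac12),\qquad z_1=(1,0),\qquad z_2=\frac{z_0+2z_1}{N},\qquad z_3=\frac{z_1}{N^2}.$$
In the last two coordinates, let $z_4=\rho(1,0)$ and $z_5=\rho(-\frac12,\frac12)$. The law $Q$ of $(z,x^*)$ is proportional to the following weights, in which $v$ ranges over the vertices of $F$.

| Observation | Weight of each |
|---|---|
| $(z_2,v_1)$, $(z_3,v_0)$, $(z_4,v_0)$ | $1$ |
| $(z_5,v_0)$ | $1/8$ |
| $(z_1,v)$ for all $v$, and $(z_2,v)$ for $v\ne v_1$ | $1/N$ |
| $(z_0,v_0)$ | $1/N^2$ |

*The costs.* Write $z=(z',z'')\in\mathbb R^2\times\mathbb R^2$ and let $\zeta=(1,3)$. For $M\ge1$, define
$$\Theta^*z=\eta\Big[(\zeta^\top z')\big(e_o+\nu_{v_0}/M\big)+(\zeta^\top z'')\,\nu_{v_0}\Big],$$
where $\eta>0$ is a constant, independent of $M$, that makes $\|\Theta^*\|_F\le1$. At all six contexts, $v_0$ is the unique minimizer of $\Theta^*z$.

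At $z_0,z_3,z_4,z_5$, put $c=\Theta^*z$. At $z_1$ and $z_2$, apply Lemma 2 to the conditional law of $x^*$, with $u=\nu_{v_0}$ and $\nu_F=e_o$. Generate the solution $v$ by the cost $c=\eta(\zeta^\top z')(e_o+c_v/M)$. For large $M$, this distribution is well specified, generates $Q$, and has noise at most $\varepsilon$.

It suffices to show that one of the following holds:

- (i) every optimal vertex for $\hat\Theta z_0$ lies outside $F$;
- (ii) $v_0$ is not optimal for $\hat\Theta z_5$.

Indeed, these give regret at least $Q(z_0)\,\eta\alpha_P$ and $Q(z_5)\,\eta\rho\alpha_P$, respectively. Neither bound depends on $\varepsilon$.

*The estimator.* Except with probability exponentially small in $T$, every empirical frequency is within a factor $2$ of its probability under $Q$. We work on this event. Rescale the objective, and absorb the Lagrange multiplier of the norm constraint into the penalty. For some $\lambda'>0$, the estimator is then the unconstrained minimizer of
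$$\frac{\lambda'}2\|\Theta\|_F^2+\sum_{(z,v)}\omega(z,v)\,L_{\rm MOM}(\Theta z,v),$$
where each $\omega(z,v)$ is within a factor $2$ of its entry in the table. The problem separates between the first two and the last two columns. All columns of $\hat\Theta$ lie in $\ker A$, since projecting onto $\ker A$ preserves the reduced costs.

Consider the first two columns. Let $V=\{y\in\ker A:y_o=0\}$, and let $\nu$ be the orthogonal projection of $e_o$ onto $\ker A$. Then $\ker A$ is the orthogonal sum of $V$ and $\mathbb R\nu$. Write
$$\Theta z=\Gamma z+(t^\top z)\,\nu,$$
where $t\in\mathbb R^2$ and the columns of $\Gamma$ lie in $V$. For a vertex $v$ of $F$,
$$L_{\rm MOM}(\Theta z,v)=f_v(\Gamma z)+\big(1-t^\top z-r_o^v(\Gamma z)\big)_+,\qquad f_v(y):=\sum_{j\ne o:\ v_j=0}\big(1-r_j^v(y)\big)_+ .$$

The function $\sum_v\sum_{j\ne o}(-r_j^v(y))_+$ is continuous and positively homogeneous on $V$. It vanishes only if every vertex of $F$ minimizes $y$ over $F$, which forces $y=0$. Therefore
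$$\sum_vf_v(y)\ge\|y\|_2/C\quad\text{for all }y\in V.\tag{10}$$

Define a comparison matrix $\Theta^\circ$ as follows. Set $\Gamma^\circ z_1=0$, and choose $\Gamma^\circ z_2\in V$ with $r_j^{v_1}(\Gamma^\circ z_2)=1$ for all $j\ne o$. Then $\Gamma^\circ z_3=0$ and $\|\Gamma^\circ z_0\|_2\le CN$. Let $t^\circ$ be a multiple of $\zeta$ so large that all hinge terms with index $o$ vanish. The weighted loss of $\Theta^\circ$ on $z_0,\dots,z_3$ is at most
$$\omega(z_3,v_0)(k-1)+C/N .$$
Put $\lambda_0=1/(N\|\Theta^\circ\|_F^2)$. This threshold does not depend on $\rho$.

*Case $\lambda'\le\lambda_0$.* Let $(\Gamma,t)$ represent the first two columns of $\hat\Theta$. Their objective value is at most that of $\Theta^\circ$. We use (10) and the bound $f_{v_0}(\Gamma z_3)\ge k-1-C\|\Gamma z_1\|_2/N^2$. After cancelling $\omega(z_3,v_0)(k-1)$, we obtain
$$\frac14f_{v_1}(\Gamma z_2)+\frac12\big(1-t^\top z_3-r_o^{v_0}(\Gamma z_3)\big)_++\frac{\|\Gamma z_1\|_2+\|\Gamma z_2\|_2}{CN}\le\frac CN+\frac{C\|\Gamma z_1\|_2}{N^2}.$$
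For large $N$, the last term is absorbed by the left side. Hence
$$\|\Gamma z_1\|_2+\|\Gamma z_2\|_2\le C,\qquad r_j^{v_1}(\Gamma z_2)\ge\tfrac34\ \ (j\ne o),\qquad t^\top z_1=N^2\,t^\top z_3\ge N^2/2 .$$
Put $\hat c=\hat\Theta z_0$. Since $z_0=Nz_2-2z_1$, we get
$$\|\Gamma z_0\|_2\le CN,\qquad r_j^{v_1}(\hat c)\ge N/2\quad(j\ne o).\tag{11}$$

We claim that $r_o^{v_0}(\hat c)\le1$. If not, the hinge term with index $o$ at $z_0$ is inactive. Stationarity in $t$ then shows that $t$ is a nonnegative combination of $z_1,z_2,z_3$. Each of these vectors satisfies $z^\top z_0\le-z^\top z_1/3$. Hence $t^\top z_0\le-N^2/6$, and
$$r_o^{v_0}(\hat c)=t^\top z_0+r_o^{v_0}(\Gamma z_0)\le-N^2/6+CN<1,$$
a contradiction.

By (11), $v_1$ minimizes $\hat c$ over $F$. Also $v_0-v_1=(v_0)_j\,g_j^{v_1}$ for some $j\ne o$, so $\hat c^\top(v_0-v_1)\ge\alpha_PN/2$. Now (9) and the claim give
$$r_o^{v_1}(\hat c)\le1-a\alpha_PN/2<0 .$$
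Thus the best point of $F$ is not optimal over $P$, and (i) holds.

*Case $\lambda'>\lambda_0$.* Comparison with $\Theta=0$ gives $\|\hat\Theta\|_F^2\le C/\lambda_0$. Choose $\rho$ so small that this bound forces all reduced costs of $\hat\Theta z_4$ and $\hat\Theta z_5$ at $v_0$ to be less than $1$. The loss on these two contexts is then affine near $\hat\Theta$.

Let $g=\sum_jg_j^{v_0}$, which is nonzero. Stationarity in the last two columns gives
$$\hat\Theta z_5=\frac{\rho^2\big(\omega(z_5,v_0)-\omega(z_4,v_0)\big)}{2\lambda'}\,g .$$
The coefficient is negative, because $\omega(z_5,v_0)\le\frac14$ and $\omega(z_4,v_0)\ge\frac12$. So the reduced costs at $v_0$ have a negative sum, and (ii) holds.

This proves the finite-sample statement for a sufficiently small $\gamma$. The same argument applies to the exact weights of $Q$. Taking $\bar\Theta=\infty$ and $\lambda\to0$ then gives a risk-minimizing sequence with regret at least $\gamma$, while $l_{\rm sub}(\Theta^*)\le D\varepsilon$. Since $\varepsilon$ is arbitrary, $L_{\rm MOM}$ has no finite factor. ∎
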